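# A smoothing Newton method with a dimension-free complexity bound for MCPs with smooth uniform P-functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Pan and Lin gave an asymptotic convergence theorem for a smoothing Newton method applied to the mixed complementarity problem (MCP) with a continuously differentiable uniform P-function $F$. For the same class we present a different smoothing Newton method, which needs no problem constants. It converges globally and superlinearly, and quadratically if $F'$ is Lipschitz near the solution. Suppose further that $F'$ is bounded by $L$ and is $M$-Lipschitz on a specified compact set. Let $\mu$ be the uniform P-modulus and $R$ the initial distance to the solution, all in the maximum norm. We prove that the distance falls to $\tau R$ after
$$\widetilde O\Big(MR/\mu+\sqrt{L/\mu}\,\min\{n,\log(1/\tau)\}\Big)+\log_2\log_2(1/\tau)$$
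linear systems, where the hidden factor is polylogarithmic in $L/\mu$ and $MR/\mu$ and independent of $n$ and $\tau$. Neither monotonicity nor strict complementarity is assumed. We also show that the quadratic rate asserted for the earlier method fails when its norm parameter $p$ lies in $(1,2)$.

*Keywords:* Mixed complementarity problem; Uniform P-function; The generalized FB function; Smoothing approximation; Iteration complexity

## 1. Introduction

Many equilibrium models in engineering and economics take the form of a mixed complementarity problem (MCP); see [1,2]. Let $X=[l,u]\subseteq\mathbb R^n$ with $-\infty\le l_i<u_i\le+\infty$, and let $F$ be a continuously differentiable mapping from a neighborhood of $X$ to $\mathbb R^n$. The MCP asks for $x^*\in X$ such that
$$(x_i-x_i^*)F_i(x^*)\ge0\qquad\text{for all }x\in X,\ i=1,\dots,n.\tag{1}$$
The choice $X=\mathbb R^n$ gives a system of equations. The choice $X=\mathbb R^n_+$ gives the nonlinear complementarity problem, called a linear complementarity problem (LCP) when $F$ is affine.

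Smoothing Newton methods rewrite (1) as a nonsmooth equation and apply Newton steps to smooth approximations of it. Chen, Pan and Lin [3] did so with the generalized Fischer–Burmeister (FB) function and its smoothing,
$$\phi_p(a,b)=\|(a,b)\|_p-a-b,\qquad \psi_p(a,b,\varepsilon)=\|(a,b,\varepsilon)\|_p-a-b\qquad(p>1),$$
within the scheme of Chen, Qi and Sun [4]. Their main result [3, Theorem 4.1] asserts global and superlinear convergence for a uniform P-function $F$, and quadratic convergence if $F'$ is also Lipschitz near the solution. Related continuation methods are due to Kanzow [5] and to Chen and Xiu [6], who obtained a global linear rate. The theorem of [3] does not say how many steps precede the fast convergence.

Explicit bounds are known mainly for affine or monotone problems. For the P-matrix LCP, Burke and Xu [7] bounded the number of smoothing Newton steps quadratically in the reciprocal of a constant that measures the P-property. The classical interior-point bound is $O(\sqrt n(1+\kappa))$ steps per halving of the gap, where $\kappa$ is the handicap of the matrix [8]. Ma, Végh and Vladu [9] recently obtained $O(n^{9/8}\sqrt{1+\kappa})$ steps, by measuring Newton steps in a weighted norm derived from a theorem of Rump [10]. Dai, Diao, Liu and Zhang [11] proved a polynomial bound for a smoothing Newton method in symmetric cone programming. For nonlinear mappings, the interior-point analysis of [12] needs a scaled smoothness condition. The second-order methods of [13,14] need monotonicity or a Minty-type condition, and they solve variational inequalities as subproblems.

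In this paper we obtain a quantitative theorem for the nonlinear class treated in [3]. Let $\mu$ be the uniform P-modulus of $F$, and put $R=\|x^0-x^*\|_\infty$. Suppose that $F'$ is bounded by $L$ and is $M$-Lipschitz on the compact set $\mathcal D$ described in Section 4. Put
$$\Lambda=L/\mu,\qquad K=MR/\mu .$$
Our method knows none of these numbers, and for $0<\tau\le1/2$ it reaches distance $\tau R$ from $x^*$ after at most
$$C_p\log^5(2+\Lambda+K)\Big(K+\sqrt\Lambda\,\min\{n,\log_2(1/\tau)\}\Big)+\log_2\log_2(1/\tau)\tag{2}$$
linear systems of order $n$, where $C_p$ depends only on $p$. Thus the condition number enters through its square root, and the nonlinearity is charged additively. Taking $\log_2(1/\tau)$ in the minimum gives a bound free of $n$. Taking $n$ gives a doubly logarithmic bound in $1/\tau$ that does not deteriorate near degenerate problems. We know of no earlier bound of this form for nonlinear uniform P-functions.

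For an LCP one has $1+4\kappa\le n\Lambda$, so the square-root bound of [9] yields $O(n^{13/8}\sqrt\Lambda)$ steps per halving, against $\widetilde O(\sqrt\Lambda)$ in (2). However, $\kappa$ can be much smaller than $\Lambda$, so (2) is not the better bound on every LCP. Likewise, we do not improve the rates available under monotonicity.

The method is not the one in [3]. It uses $\phi_p$, with any $p>1$, to measure progress, and it uses $\psi_2$ to smooth the normal map, as in Qi, Sun and Zhou [15]. The idea of analyzing Newton steps in an auxiliary local norm is that of [9]. Our norm is built by a different argument, which loses no factor of $n$. We also confine the smoothing path to an artificial box, which keeps $\sqrt\Lambda$ from multiplying $K$. The local step is the piecewise smooth Newton step of [16]. The counting of scales is in the spirit of Vavasis and Ye [17], and the search over unknown constants follows restart schemes such as [18].

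Section 2 contains an error bound and the construction of the norm. Section 3 studies the smoothing function. Section 4 gives the algorithm and the main theorem. Section 5 shows that the quadratic assertion of [3] fails for $1<p<2$.

In what follows, $\|\cdot\|$ is the maximum norm or the matrix norm that it induces, and all problem constants refer to this norm. We write $\Pi_B$ for the projection onto a box $B$, and $t_+=\max\{t,0\}$. Products, absolute values, square roots and inequalities of vectors are componentwise. Arithmetic is exact.

## 2. Preliminary

We begin with the standing assumption on $F$.

**Definition 2.1.** $F$ is a *uniform P-function* on $X$ with modulus $\mu>0$ if
$$\max_i\,(x_i-y_i)(F_i(x)-F_i(y))\ge\mu\|x-y\|^2\qquad\forall x,y\in X.\tag{3}$$

A modulus for the Euclidean norm, as used in [3], is also a modulus in this sense. Under (3) the MCP has exactly one solution $x^*$ [1, Proposition 3.5.10]. Differentiating (3) at interior points and using continuity gives
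$$\max_i\,h_i(F'(x)h)_i\ge\mu\|h\|^2\qquad\forall x\in X,\ h\in\mathbb R^n.\tag{4}$$

The operator $\Phi_p$ of [3] has components
$$\Phi_{p,i}(x)=\begin{cases}\phi_p(x_i-l_i,F_i(x))&\text{if only }l_i\text{ is finite},\\-\phi_p(u_i-x_i,-F_i(x))&\text{if only }u_i\text{ is finite},\\ \phi_p\big(x_i-l_i,\phi_p(u_i-x_i,-F_i(x))\big)&\text{if both are finite},\\-F_i(x)&\text{if neither is finite}.\end{cases}$$
Our merit function is $\theta(x)=\|\Phi_p(x)\|$. We also use the natural residual $r(x)$, whose $i$th component is the median of $x_i-u_i$, $F_i(x)$ and $x_i-l_i$. It vanishes exactly at $x^*$.

The facts in the next two lemmas are essentially known [1,3,19]. We prove them in the form that we need.

**Lemma 2.1.** *With $c_p=2-2^{1/p}$, we have $c_p^2\|r(x)\|\le\theta(x)\le16\|r(x)\|$ on $X$.*

**Proof.** As $a$ increases from $b$ to $+\infty$, the quantity $\|(a,b)\|_p-a$ decreases from $2^{1/p}|b|-b$ to $0$. By symmetry, it follows that $\phi_p(a,b)=-t\min\{a,b\}$ for some $t\in[c_p,4]$. Moreover, $|\min\{a,tb\}|$ lies between $\min\{1,t\}|\min\{a,b\}|$ and $\max\{1,t\}|\min\{a,b\}|$. Since $r_i(x)=\min\{x_i-l_i,\max\{x_i-u_i,F_i(x)\}\}$, these two facts give the claim in each of the four cases. $\square$

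**Lemma 2.2.** *Suppose that (3) holds.*

(a) *The level sets of $\theta$ in $X$ are bounded.*

(b) *Let $\mathcal D\subseteq X$ be convex with $x^*\in\mathcal D$. Suppose that $\|F'\|\le L$ on $\mathcal D$ and $\mu\le1\le L$. Put $\Lambda=L/\mu$ and $\Gamma=16\Lambda/c_p^2$. Then every $x\in\mathcal D$ satisfies $\|r(x)\|\le L\|x-x^*\|$ and*
$$\Gamma^{-1}\|x-x^*\|\le\theta(x)\le\Gamma\|x-x^*\|.\tag{5}$$

**Proof.** The median is nondecreasing in its arguments and commutes with adding a constant to all three. Hence, whenever $x_i-x_i^*$ and $F_i(x)-F_i(x^*)$ have the same sign,
$$|r_i(x)|\ge\min\{|x_i-x_i^*|,\ |F_i(x)-F_i(x^*)|\}.\tag{6}$$

(a) Let $x^j\in X$ with $\|x^j\|\to\infty$. Pass to a subsequence on which each coordinate is bounded or tends to $\pm\infty$. Replace the unbounded coordinates by those of $x^*$ to obtain a bounded sequence $y^j\in X$. By (3), along a further subsequence some unbounded coordinate $i$ satisfies
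$$(x^j_i-x_i^*)(F_i(x^j)-F_i(y^j))\ge\mu|x^j_i-x_i^*|^2.$$
So $x_i^j$ and $F_i(x^j)$ tend to infinity with the same sign. By (6) and Lemma 2.1, $\theta(x^j)$ is unbounded.

(b) The median is 1-Lipschitz in the maximum norm, which gives the upper bound on $\|r(x)\|$. For $x\ne x^*$, take the index given by (3) for the pair $x,x^*$. The two differences in (6) then have the same sign, and both are at least $\|x-x^*\|/\Lambda$ in absolute value. Thus $\|r(x)\|\ge\|x-x^*\|/\Lambda$, and Lemma 2.1 gives (5). $\square$

The last lemma of this section is the reason why the dimension can be removed from (2). It turns a bound that is stable under diagonal perturbations into a norm in which componentwise quadratic errors are not amplified.

**Lemma 2.3.** *Let $Q\in\mathbb R^{n\times n}$, and let $V\subseteq\mathbb R^n$ span $\mathbb R^n$. Suppose that, for every diagonal matrix $E$ with $\|E\|\le1$, the matrix $I-QE$ is nonsingular and*
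$$\|(I-QE)^{-1}v\|\le U\qquad\forall v\in V.$$
*Then there is a norm $\|\cdot\|_*$ on $\mathbb R^n$ such that*

(a) *$\|h\|\le\|h\|_*$ for all $h$;*

(b) *$\|v\|_*\le9U$ for all $v\in V$;*

(c) *$\|Qg\|_*\le\|h\|_*\|w\|_*$ whenever $|g|\le|h||w|$.*

**Proof.** Call $y^0,\dots,y^N$ ($N\ge0$) a *chain* if $y^0$ is a coordinate unit vector or its negative, and
$$y^{i+1}=\sqrt{|Q^Ty^i|}\;\xi^i\quad\text{with }\|\xi^i\|_2\le1\qquad(0\le i<N).$$
Let $Y$ be the set of last terms of chains, and define
$$\|h\|_*=\sup_{y\in Y}\langle y,h\rangle .$$
The set $Y$ is symmetric, and the chains with $N=0$ give (a). Once (b) is proved, the supremum is finite on the span of $V$ and is therefore a norm.

To prove (b), fix $v\in V$. For any $y\in\mathbb R^n$, with $s=Q^Ty$, we have
$$\langle y,v\rangle=\langle y-Es,(I-QE)^{-1}v\rangle\le U\|y-Es\|_1 .$$
Minimizing over $E$ yields
$$\langle y,v\rangle\le U\sum_{j=1}^n(|y_j|-|s_j|)_+ .\tag{7}$$
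This settles the chains with $N=0$. Given a chain with $N\ge1$, put $t_i=4^{i-N}$ for $0\le i\le N$. We apply (7) to the random vector
$$y=y^N+\sum_{i<N}\lambda_iy^i,$$
where the $\lambda_i$ are independent and uniformly distributed on $[-t_i,t_i]$. Define
$$b_j=\max_{i<N}t_i|(Q^Ty^i)_j|,\qquad\zeta=\sum_{i<N}\frac{t_{i+1}}{\sqrt{t_i}}\,|\xi^i|.$$
Then
$$|y_j|\le|y_j^0|+\sqrt{b_j}\,\zeta_j,\qquad\|\zeta\|_2\le\sum_{i<N}4\cdot2^{i-N}\le4 .$$
If $b_j>0$, then $s_j$ is a sum of independent terms, one of which is uniform on $[-b_j,b_j]$. So $s_j$ has a density bounded by $1/(2b_j)$. Since $\int_{\mathbb R}(c-|t|)_+\,dt=c^2$ for $c\ge0$, we obtain
$$\mathbb E\big(\sqrt{b_j}\,\zeta_j-|s_j|\big)_+\le\zeta_j^2/2 .$$
This inequality is trivial if $b_j=0$. As $\mathbb Ey=y^N$, taking expectations in (7) gives
$$\langle y^N,v\rangle\le U\big(\|y^0\|_1+\|\zeta\|_2^2/2\big)\le9U.$$

To prove (c), let $y\in Y$ and $s=Q^Ty$. Extending a chain that ends in $y$ by one term, and maximizing over the new $\xi$, shows that $(\sum_j|s_j|h_j^2)^{1/2}\le\|h\|_*$. The same holds for $w$. By the Cauchy–Schwarz inequality,
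$$\langle y,Qg\rangle\le\sum_j|s_j||h_j||w_j|\le\|h\|_*\|w\|_* .\qquad\square$$

## 3. The smoothing function and its properties

Let $[a,b]$ be an interval with $0<b-a\le2\rho$. For $\varepsilon>0$ we approximate $\Pi_{[a,b]}$ by
$$\begin{aligned}S(z,\varepsilon)&=z+\tfrac12\psi_2(z-a,0,\varepsilon)-\tfrac12\psi_2(b-z,0,\varepsilon)\\&=\tfrac12\Big(a+b+\sqrt{(z-a)^2+\varepsilon^2}-\sqrt{(z-b)^2+\varepsilon^2}\Big).\end{aligned}\tag{8}$$
This is the Chen–Harker–Kanzow–Smale function for an interval; see [15,20]. Write $\beta=\partial S/\partial z$ and $\alpha=1-\beta$.

**Lemma 3.1.** *For all $z\in\mathbb R$ and $\varepsilon>0$, the following hold.*

(a) *$\beta>0$ and $\alpha\ge\frac14\min\{1,\varepsilon/\rho\}^2$.*

(b) *If $\varepsilon/2\le\tilde\varepsilon\le\varepsilon$, then $\alpha(\tilde z,\tilde\varepsilon)/\alpha(z,\varepsilon)$ and $\beta(\tilde z,\tilde\varepsilon)/\beta(z,\varepsilon)$ lie in $[e^{-\eta},e^\eta]$, where $\eta=4(|\tilde z-z|+\varepsilon-\tilde\varepsilon)/\varepsilon$.*

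(c) *$|\partial S/\partial\varepsilon|\le\sqrt{\alpha\beta}$, and both $\beta$ and $|\partial S/\partial\varepsilon|$ are at most $\min\{1,\rho/\varepsilon\}$.*

(d) *$a<S(z,\varepsilon)<b$ and $|S(z,\varepsilon)-\Pi_{[a,b]}(z)|\le\varepsilon/2$.*

**Proof.** The function $k(t,\varepsilon)=\frac12\varepsilon^2(t^2+\varepsilon^2)^{-3/2}$ is a probability density in $t$. The numbers $\beta$ and $\alpha$ are the integrals of $k(z-y,\varepsilon)$ over $y\in[a,b]$ and $y\notin[a,b]$, respectively.

(a) Since $k$ is positive and decreases in $|t|$, we have $\beta>0$ and
$$\alpha\ge1-\int_{-\rho}^{\rho}k(t,\varepsilon)\,dt=1-\frac{\rho}{\sqrt{\rho^2+\varepsilon^2}}\ge\frac{\varepsilon^2}{2(\rho^2+\varepsilon^2)} .$$

(b) Both partial derivatives of $\ln k$ are at most $2/\varepsilon$ in absolute value. So the claimed ratio bounds hold for the integrand, and hence for the two integrals.

(c) Write $z-a=\varepsilon\tan(s+d)$ and $z-b=\varepsilon\tan(s-d)$, with $d>0$ and $|s|+d<\pi/2$. Differentiating (8) gives
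$$\beta=\cos s\,\sin d,\qquad\partial S/\partial\varepsilon=-\sin s\,\sin d .$$
From $\sin d\le\cos s$ we get $\sin^2d\le\beta$ and $\sin^2s\le\alpha$, which proves the first claim. The second follows from $d\le(b-a)/(2\varepsilon)\le\rho/\varepsilon$.

(d) The function $S(\cdot,\varepsilon)$ increases strictly from $a$ to $b$. Moreover, $S(\cdot,0)=\Pi_{[a,b]}$, and $|\partial S/\partial\varepsilon|\le1/2$ by (c). $\square$

Now let $B$ be a compact box whose sides have lengths in $(0,2\rho]$, and apply (8) in each coordinate. Let $f$ be continuously differentiable near $B$, and assume that for some $A\ge1$
$$\|f'\|\le1\ \text{on }B,\qquad f\ \text{is a uniform P-function on }B\text{ with modulus }A^{-2}.\tag{9}$$
The smoothed normal map is
$$G(z,\varepsilon)=f(S(z,\varepsilon))+z-S(z,\varepsilon).\tag{10}$$
It evaluates $f$ only in $B$. At a given point $(z,\varepsilon)$ we use the notation
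$$x=S(z,\varepsilon),\quad H=f'(x),\quad W=H-I,\quad D=\operatorname{diag}(\alpha\beta),\quad\gamma=\max\big\{A^{-1},\min\{1,\varepsilon/\rho\}\big\}.$$
The Jacobian of $G$ with respect to $z$ is
$$J=I+W\operatorname{diag}(\beta)=\operatorname{diag}(\alpha)+H\operatorname{diag}(\beta).$$
Note that $\|W\|\le2$, $\|J\|\le2$ and $A^{-1}\le\gamma\le1$.

**Proposition 3.1.** *Under (9), $J$ is nonsingular, and there is a norm $\|\cdot\|_*\ge\|\cdot\|$, depending on $(z,\varepsilon)$, such that*
$$\|J^{-1}(Wg+q)\|_*\le54A\qquad\text{if }|g|\le\sqrt{\alpha\beta}\ \text{ and }\ \|q\|\le\gamma,\tag{11}$$
$$\|J^{-1}WDg\|_*\le2\|h\|_*\|w\|_*\qquad\text{if }|g|\le|h||w|.\tag{12}$$

**Proof.** Let $E$ be diagonal with $\|E\|\le1$. Then
$$J_E:=J-\tfrac12WDE=I+W\operatorname{diag}(\beta'),$$
where $\beta'\ge\beta/2$ and $\alpha':=1-\beta'\ge\alpha/2$. Suppose that $J_Eh=Wg+q$, and put $y=\beta'h-g$. Then $h=q-Wy$ and $\alpha'y+\beta'(Hy)=\beta'q-g$. Hence
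$$y_i(Hy)_i=y_i\Big(q_i-\frac{g_i}{\beta_i'}\Big)-\frac{\alpha_i'}{\beta_i'}\,y_i^2\qquad(i=1,\dots,n).\tag{13}$$
By (4), applied to $f$, the largest of these numbers is at least $\|y\|^2/A^2$. If $g=q=0$, this forces $y=0$ and then $h=0$. So $J_E$ is nonsingular.

Now let $g$ and $q$ be as in (11). By linearity we may estimate their contributions to $y$ separately.

If $q=0$, then (13) is at most $g_i^2/(4\alpha_i'\beta_i')\le1$, so $\|y\|\le A$.

If $g=0$, then (13) is at most $\gamma|y_i|-\alpha_i'y_i^2$. When $\gamma=A^{-1}$, this gives $\|y\|\le A$. Otherwise $\alpha_i'\ge\gamma^2/8$ by Lemma 3.1(a), so (13) is at most $2$ and $\|y\|\le\sqrt2A$.

Together these estimates give
$$\|J_E^{-1}(Wg+q)\|\le\gamma+2(1+\sqrt2)A\le6A .$$
Put $Q=\frac12J^{-1}WD$, so that $I-QE=J^{-1}J_E$. Let $V$ be the set of the vectors $J^{-1}(Wg+q)$ in (11). It spans $\mathbb R^n$, and Lemma 2.3 with $U=6A$ provides the norm. $\square$

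The next lemma shows that a few Newton corrections with one fixed Jacobian restore accuracy after $\varepsilon$ is reduced. Its proof is given in the Appendix. Put $C_0=2^{16}$ and
$$\omega_f(t)=\max\{\|f'(x)-f'(y)\|:x,y\in B,\ \|x-y\|\le t\}.$$

**Lemma 3.2.** *Assume (9), and let $m$ be a power of two such that*
$$m\ge C_0A,\qquad\omega_f(\rho/m)\le\frac1{C_0A^2}.\tag{14}$$
*Suppose that $\|G(z,\varepsilon)\|\le\varepsilon/(mA)$. Put $\varepsilon'=(1-1/m)\varepsilon$, $z^0=z$ and*
$$z^{j+1}=z^j-J^{-1}G(z^j,\varepsilon'),$$
*where $J$ is the Jacobian at $(z,\varepsilon)$. Then $\|G(z^j,\varepsilon')\|\le\varepsilon'/(mA)$ for $j=2\log_2m$.*

## 4. Smoothing algorithm and convergence results

The basic procedure follows the smoothing path inside a box with center $c\in X$ and radius $\rho>0$. Its other inputs are a scaling factor $t>0$ and a power of two $m\ge2$.

**Procedure 4.1** (*Sweep$(c,\rho,t,m)$*).

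(P.0) Put $B=\{x\in X:\|x-c\|\le\rho\}$ and $f=tF$, and define $G$ by (10). Set $z:=c-f(c)$ and $\varepsilon:=m^2\rho$.

(P.1) Compute the Jacobian $J$ at $(z,\varepsilon)$, and then set $\varepsilon:=(1-1/m)\varepsilon$.

(P.2) Repeat $2\log_2m$ times: $z:=z-J^{-1}G(z,\varepsilon)$.

(P.3) If $\varepsilon>\rho m^{-6}$, go to (P.1). Otherwise return $\Pi_B(z)$.

Under (3), the procedure is well defined for all inputs, because the proof that $J$ is nonsingular did not use the bound on $\|f'\|$. It performs at most $\lceil8m\ln m\rceil$ factorizations and solves $O(m\log^2m)$ linear systems.

**Algorithm 4.1** (*Smoothing Algorithm*).

(S.0) Choose $p>1$ and $x^0\in X$. Replace $F$ by $F/\|F'(x^0)\|$, and set $k:=0$.

(S.1) If $\theta(x^k)=0$, stop. For each $i$, let $q_i$ be one of the functions $x_i-u_i$, $F_i(x)$, $x_i-l_i$ whose value at $x^k$ is $r_i(x^k)$. Solve
$$q(x^k)+q'(x^k)d=0,$$
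and put $\hat x^k=\Pi_X(x^k+d)$. If $\theta(\hat x^k)\le\theta(x^k)/2$, set $x^{k+1}:=\hat x^k$ and go to (S.3).

(S.2) For $m=2,4,8,\dots$, run Sweep$(c,2^i\theta(c),2^{-j},m)$ for both $c\in\{x^0,x^k\}$ and all integers $i,j$ with
$$|i|\le3\log_2m,\qquad0\le j\le2\log_2m .$$
As soon as an output $y$ satisfies $\theta(y)\le\theta(x^k)/2$, set $x^{k+1}:=y$ and go to (S.3).

(S.3) Set $k:=k+1$ and go to (S.1).

For the analysis, assume (3) and put $R=\|x^0-x^*\|$. Fix a compact convex set $\mathcal D$ with
$$\{x\in X:\theta(x)\le\theta(x^0)\}\cup\{x\in X:\|x-x^*\|\le3R\}\subseteq\mathcal D\subseteq X.\tag{15}$$
Such a set exists by Lemma 2.2(a), and it contains all iterates $x^k$. Let $L$ bound $\|F'\|$ on $\mathcal D$, and let $\omega$ be the modulus of continuity of $F'$ on $\mathcal D$.

By (4), $\mu\le\|F'(x^0)\|\le L$. The normalization in (S.0) therefore makes $\mu\le1\le L$, and it changes neither $\Lambda=L/\mu$ nor $K=MR/\mu$. In particular, (5) holds on $\mathcal D$. We write
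$$\theta_k=\theta(x^k),\qquad R_k=\|x^k-x^*\| .$$

**Lemma 4.1.** *Suppose that $\|c-x^*\|\le\rho$, and that the data of Procedure 4.1 satisfy (9) and (14). Then its output $y$ satisfies $\|y-x^*\|\le2A^2\rho m^{-6}$.*

**Proof.** At the start, with $x=S(z,\varepsilon)\in B$,
$$\|G(z,\varepsilon)\|=\|f(x)-f(c)+c-x\|\le2\rho\le\varepsilon/(mA).$$
By Lemma 3.2, the inequality $\|G(z,\varepsilon)\|\le\varepsilon/(mA)$ also holds at the end. For the final $z$ and $\varepsilon$, put $v=f(y)+z-y$. Lemma 3.1(d) gives $\|v\|\le\|G(z,\varepsilon)\|+\varepsilon\le2\varepsilon$.

Since $x^*\in B$ and $y=\Pi_B(z)$, we have $(y_i-x_i^*)(z_i-y_i)\ge0$. By (1), $(y_i-x_i^*)f_i(x^*)\ge0$. Therefore
$$(y_i-x_i^*)(f_i(y)-f_i(x^*))\le(y_i-x_i^*)v_i\qquad\text{for all }i .$$
Now (9) yields $\|y-x^*\|\le A^2\|v\|\le2A^2\rho m^{-6}$. $\square$

**Lemma 4.2.** *Step (S.2) ends no later than at the first $m$ for which*
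$$m\ge C_0\sqrt\Gamma,\qquad\omega\big(2\min\{R,R_k\}/m\big)\le\frac{\mu}{2C_0}.\tag{16}$$
*For this $m$, the step solves $O(m\log^4m)$ linear systems.*

**Proof.** Such an $m$ exists, because $F'$ is uniformly continuous on $\mathcal D$. Let $c$ be whichever of $x^0$ and $x^k$ is closer to $x^*$. We have $m^3\ge2\Gamma$ and $m^2\ge2L$. By (5), the parameters tried at level $m$ include a pair $\rho,t$ with
$$\|c-x^*\|\le\rho\le2\|c-x^*\|,\qquad\frac1{2L}\le t\le\frac1L .$$
The corresponding box $B$ lies in $\mathcal D$ by (15). So $f=tF$ satisfies (9) with $A^2=2\Lambda$, and (16) implies (14). By Lemma 4.1 and (5), the output satisfies
$$\theta(y)\le\Gamma\cdot8\Lambda R_km^{-6}\le8\Lambda\Gamma^2m^{-6}\theta_k\le\theta_k/2,$$
where we used $m^6\ge\Gamma^3\ge16\Lambda\Gamma^2$.

Level $m$ consists of $O(\log^2m)$ sweeps. Summing their costs over the dyadic levels up to $m$ proves the last claim. $\square$

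Let $\mathcal G$ be the set of finite numbers among $|x_i^*-l_i|$, $|x_i^*-u_i|$ and $|F_i(x^*)|$, for $i=1,\dots,n$. It has at most $3n$ elements.

**Lemma 4.3.** *The matrix $q'(x^k)$ in (S.1) is nonsingular, and*
$$\|\hat x^k-x^*\|\le\Lambda(\omega_kR_k+\Delta_k).\tag{17}$$
*Here $\omega_k$ is the maximum of $\|F'(y)-F'(x^k)\|$ over the segment from $x^k$ to $x^*$, and $\Delta_k$ is an element of $\mathcal G$ with $\Delta_k\le\Gamma^2\theta_k$.*

**Proof.** Suppose that $q'(x^k)h=g$, and take an index $i$ that attains the maximum in (4) at $x^k$. Either $g_i=h_i$ or $g_i=(F'(x^k)h)_i$. In both cases $\mu\|h\|^2\le L\|h\|\|g\|$. So $q'(x^k)$ has an inverse of norm at most $\Lambda$. Next,
$$q'(x^k)(x^k+d-x^*)=\big[q(x^*)-q(x^k)-q'(x^k)(x^*-x^k)\big]-q(x^*).$$
The bracket has norm at most $\omega_kR_k$. As $\Pi_X$ is nonexpansive, (17) holds with $\Delta_k=\|q(x^*)\|\in\mathcal G$. Finally, Lemma 2.2(b) gives
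$$\Delta_k\le\|r(x^k)\|+LR_k\le2LR_k\le\Gamma^2\theta_k.\qquad\square$$

We can now state the main result.

**Theorem 4.1.** *Let $F$ be a continuously differentiable uniform P-function on $X$, and let $p>1$ and $x^0\in X$. Then Algorithm 4.1 is well defined, and the following hold.*

(a) *Either the algorithm stops at the unique solution $x^*$ of (1), or $x^k\to x^*$ Q-superlinearly and every sufficiently late iteration solves exactly one linear system. If $F'$ is Lipschitz near $x^*$, the convergence is Q-quadratic.*

(b) *Suppose that $\|F'\|\le L$ and that $F'$ is $M$-Lipschitz on a compact convex set $\mathcal D$ satisfying (15). Put $\Lambda=L/\mu$ and $K=MR/\mu$, and let $0<\tau\le1/2$. After solving at most*
$$C_p\log^5(2+\Lambda+K)\Big(K+\sqrt\Lambda\,\min\{n,\log_2(1/\tau)\}\Big)+\log_2\log_2(1/\tau)$$
*linear systems, the algorithm has reached an iterate from which on $\|x^k-x^*\|\le\tau R$. The constant $C_p$ depends only on $p$.*

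(c) *If $F$ is affine, the algorithm stops at $x^*$ after at most $C_p\,n\sqrt\Lambda\log^5(2+\Lambda)$ linear systems, whatever $l$, $u$, $x^0$ and the constant term of $F$ may be.*

**Proof.** By Lemmas 4.2 and 4.3, every iteration can be completed, and $\theta_{k+1}\le\theta_k/2$.

(a) Suppose that the sequence is infinite. Then $\theta_k\to0$, so $R_k\to0$ by (5), and $\omega_k\to0$. Since $\mathcal G$ is finite, $\Delta_k=0$ for all large $k$. For these $k$,
$$\|\hat x^k-x^*\|\le\Lambda\omega_kR_k .$$
Hence eventually $\hat x^k\in\mathcal D$ and $\theta(\hat x^k)\le\Gamma^2\Lambda\omega_k\theta_k\le\theta_k/2$. From then on, $x^{k+1}=\hat x^k$ and $R_{k+1}\le\Lambda\omega_kR_k$. If $F'$ is Lipschitz near $x^*$, then $\omega_k=O(R_k)$.

(b) Put $\chi=\log(2+\Lambda+K)$ and $\sigma_k=2M\Gamma^4\theta_k$. All implied constants below depend only on $p$. Call iteration $k$ *early* if $\sigma_k>1/2$. Call it *critical* if it is not early and
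$$\frac{\theta_k}{4\Gamma^2}<\Delta\le\Gamma^2\theta_k\qquad\text{for some }\Delta\in\mathcal G .$$
Call it *regular* otherwise.

*Case 1: early iterations.* We have $\sigma_0\le2\Gamma^5K$, and $\sigma_k$ is at least halved in each iteration. So there are $O(\chi)$ early iterations. In each of them, (16) holds for some $m=O(\sqrt\Lambda+K)$. Together they solve $O(\chi^5(\sqrt\Lambda+K))$ linear systems.

*Case 2: critical iterations.* A given $\Delta$ confines $\theta_k$ to an interval whose endpoints have ratio $4\Gamma^4$. So there are $O(n\chi)$ critical iterations. In each of them,
$$MR_k/\mu\le M\Gamma^2\theta_k\le1 .$$
Thus (16) holds for some $m=O(\sqrt\Lambda)$, and the iteration solves $O(\chi^4\sqrt\Lambda)$ linear systems.

*Case 3: regular iterations.* Here $\sigma_k\le1/2$ and $\Delta_k\le\theta_k/(4\Gamma^2)$. From (17), $\omega_k\le MR_k$ and (5) we obtain
$$\Gamma\|\hat x^k-x^*\|\le\tfrac12\sigma_k\theta_k+\Gamma^2\Delta_k\le\theta_k/2 .$$
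Since $\theta_k\le\theta_0\le\Gamma R$, this shows that $\hat x^k\in\mathcal D$. By (5), the point $\hat x^k$ is accepted. So the iteration solves one linear system, and
$$\theta_{k+1}\le\max\{\sigma_k\theta_k,\ 2\Gamma^2\Delta_k\}.$$

If $\theta_{k+1}>\sigma_k\theta_k$, then $\Delta_k>0$ and $\theta_{k+1}<4\Gamma^2\Delta_k\le\theta_k$. The decreasing sequence $\theta_k$ crosses each of the levels $4\Gamma^2\Delta$, $\Delta\in\mathcal G$, at most once. So this happens at most $3n$ times.

Call the remaining regular iterations *quadratic*. They satisfy $\theta_{k+1}\le\sigma_k\theta_k$ and $\sigma_{k+1}\le\sigma_k^2$. By induction, the $j$th quadratic iteration has $\sigma_k\le2^{-2^{j-1}}$, and it ends with
$$\theta_{k+1}\le2^{-2^{j-1}}\theta_0.\tag{18}$$

It remains to add up the costs. By (5), $R_k\le\tau R$ whenever $\theta_k\le\tau\Gamma^{-2}\theta_0$. So we need to count only the iterations that start with $\theta_k>\tau\Gamma^{-2}\theta_0$. There are at most $\log_2(1/\tau)+O(\chi)$ of them. By (18), at most $\log_2\log_2(1/\tau)+O(\chi)$ of them are quadratic. By Cases 2 and 3, the number that are neither early nor quadratic is
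$$O\big(\chi\min\{n,\log_2(1/\tau)\}\big),$$
and each of these solves $O(\chi^4\sqrt\Lambda)$ linear systems. Adding the cost of Case 1 proves (b).

(c) Here we may take $M=0$. No iteration is early, and a quadratic iteration ends with $\theta_{k+1}=0$. There are $O(n\chi)$ other iterations, and each solves $O(\chi^4\sqrt\Lambda)$ linear systems. $\square$

**Remark 4.1.** Each linear system requires $O(1)$ evaluations of $F$ and $F'$, so (2) also bounds the number of evaluations, up to a constant factor. The algorithm is deterministic and evaluates $F$ only in $X$. The norm $\|\cdot\|_*$ is never computed.

## 5. An example

Theorem 4.1(a) gives quadratic convergence for every $p>1$. The corresponding assertion of [3, Theorem 4.1] does not hold for $p<2$. In dimension one, the method of [3] takes steps
$$x^{k+1}=x^k-t_k\,\frac{\Phi_p(x^k)}{\partial_x\Psi_p(x^k,\varepsilon_k)},\qquad0<t_k\le1,\quad\varepsilon_k>0,\tag{19}$$
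where $\Psi_p(x,\varepsilon)=\psi_p(x,F(x),\varepsilon)$ if $X=[0,\infty)$. Its starting point may lie outside $X$.

**Proposition 5.1.** *Let $1<p<2$, $X=[0,\infty)$ and $F(x)=x+1$, so that $x^*=0$. If $-1/2<x^0<0$, then every sequence of the form (19) stays in $(-1/2,0)$. If it converges to $0$, then*
$$\liminf_{k\to\infty}\frac{|x^{k+1}|}{|x^k|^p}\ge1-\frac1p .$$
*In particular, the convergence is not Q-quadratic.*

**Proof.** For $-1/2<x<0$ we have $\Phi_p(x)>0$ and
$$\partial_x\Psi_p(x,\varepsilon)=\frac{(1+x)^{p-1}-|x|^{p-1}}{\|(x,1+x,\varepsilon)\|_p^{p-1}}-2\le\Phi_p'(x)<0 .$$
So the successor $x^+$ of $x$ satisfies
$$x<x^+\le x-\frac{\Phi_p(x)}{\Phi_p'(x)}=\frac1{\Phi_p'(x)}\left(1-\frac{(1+x)^{p-1}}{\|(x,1+x)\|_p^{p-1}}\right)<0 .$$
As $x\uparrow0$, we have $\Phi_p'(x)\to-1$, and the bracket equals $(1-1/p)|x|^p(1+o(1))$. $\square$

The cause is that, for $p<2$, the function $\phi_p$ is not strongly semismooth at $(0,1)$, contrary to [3, Lemma 2.2(a)].

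## 6. Conclusions

For MCPs with a continuously differentiable uniform P-function, we have given a smoothing Newton method that converges globally and superlinearly without knowing any problem constants. When the Jacobian is Lipschitz on the set $\mathcal D$, the method obeys the explicit bound (2). Its local rate is quadratic for every $p>1$ when the Jacobian is Lipschitz near the solution.

The result is a worst-case statement. We have not optimized the constants or the logarithmic factors, and we report no numerical experiments. We also make no claim that the linear dependence on $K$ is optimal.

## Appendix. The proof of Lemma 3.2

Put $\delta=1/m$, so that $A\delta\le1/C_0$. Let $x,H,W,D,\alpha,\beta,\gamma$ and the norm $\|\cdot\|_*$ of Proposition 3.1 refer to the point $(z,\varepsilon)$. Define
$$T(h)=h-J^{-1}G(z+h,\varepsilon'),\qquad\Omega=\{h:\|h\|_*\le216A\delta\varepsilon\}.$$
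Then $z^j=z+T^j(0)$. We show that $T$ is a contraction of $\Omega$.

*Step 1: variation of the data.* Let $h\in\Omega$ and $\varepsilon'\le\tilde\varepsilon\le\varepsilon$. Denote by $\tilde x,\tilde\alpha,\tilde\beta$ the values at $(z+h,\tilde\varepsilon)$. Lemma 3.1(b) applies in coordinate $i$ with
$$\eta_i\le4(|h_i|/\varepsilon+\delta)\le868A\delta\le1/2 .$$
Since $\tilde\beta-\beta=\alpha\beta(\tilde\beta/\beta-\tilde\alpha/\alpha)$ and $e^\eta-e^{-\eta}\le3\eta$ on $[0,1/2]$, we get
$$|\tilde\beta_i-\beta_i|\le12\alpha_i\beta_i\big(|h_i|/\varepsilon+\delta\big),\qquad\sqrt{\tilde\alpha\tilde\beta}\le2\sqrt{\alpha\beta}.\tag{20}$$
By Lemma 3.1(c),
$$\|\tilde x-x\|\le\min\{1,2\rho/\varepsilon\}(\|h\|+\delta\varepsilon)\le434A\gamma\,\delta\rho .$$
As $B$ is convex, $\omega_f(Nt)\le N\omega_f(t)$ for positive integers $N$. Using $A\gamma\ge1$ and (14), we conclude that every $y$ on the segment from $x$ to $\tilde x$ satisfies
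$$\|f'(y)-H\|\le435A\gamma\,\omega_f(\delta\rho)\le\frac{435\gamma}{C_0A}.\tag{21}$$

*Step 2: the first correction.* Take $h=0$ and $\tilde\varepsilon=\varepsilon'$. Integrating Lemma 3.1(c) over $[\varepsilon',\varepsilon]$ and using (20) gives
$$|\tilde x-x|\le2\delta\varepsilon\sqrt{\alpha\beta},\qquad\|\tilde x-x\|\le\delta\varepsilon .$$
We have $G(z,\varepsilon')=W(\tilde x-x)+q$, where
$$q=G(z,\varepsilon)+f(\tilde x)-f(x)-H(\tilde x-x).$$
By the hypothesis on $G(z,\varepsilon)$ and by (21), $\|q\|\le\delta\varepsilon/A+\gamma\delta\varepsilon\le2\gamma\delta\varepsilon$. So (11) yields
$$\|T(0)\|_*\le108A\delta\varepsilon.\tag{22}$$

*Step 3: contraction.* Let $h\in\Omega$ and $\tilde\varepsilon=\varepsilon'$. For any $w\in\mathbb R^n$,
$$T'(h)w=-J^{-1}W\big((\tilde\beta-\beta)w\big)-J^{-1}\big(f'(\tilde x)-H\big)(\tilde\beta w).$$
By (20), we can write $(\tilde\beta-\beta)w=Dg'+Dg''$ with
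$$|g'|\le12|h||w|/\varepsilon,\qquad\|g''\|\le12\delta\|w\| .$$
Apply (12) to the term with $g'$. Apply (11) to the term with $g''$, using $\alpha\beta\le\sqrt{\alpha\beta}$. Apply (11) and (21) to the term with $f'(\tilde x)-H$. Since $\|w\|\le\|w\|_*$, this gives
$$\|T'(h)w\|_*\le\Big(\frac{24\|h\|_*}{\varepsilon}+648A\delta+\frac{54\cdot435}{C_0}\Big)\|w\|_*\le\frac{29322}{C_0}\|w\|_*\le\tfrac12\|w\|_* .$$
Thus $T$ is $\frac12$-Lipschitz on the convex set $\Omega$, and by (22) it maps $\Omega$ into itself. Consequently,
$$\|G(z^j,\varepsilon')\|=\|J(z^j-z^{j+1})\|\le216\cdot2^{-j}A\delta\varepsilon .$$
For $j=2\log_2m$ we have $2^j=m^2\ge432A^2$. The right-hand side is then at most $\delta\varepsilon/(2A)\le\varepsilon'/(mA)$. $\square$
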